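# The Fluted Fragment with Counting and Nested Transitive Relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the fluted fragment with equality, counting quantifiers and any number of transitive relations, under the condition that these relations are linearly ordered by inclusion. We prove that satisfiability is decidable. So is entailment of unions of conjunctive queries with inequalities, provided that the queries mention only transitive and unary predicates. Satisfiability remains decidable with several chains of transitive relations, if these are confined to conjuncts sharing only predicates of arity at most one. The results concern arbitrary, possibly infinite, models, and the proof gives no complexity bound.

## 1 Introduction

In the *fluted fragment* of first-order logic, the arguments of each atom must be the most recently quantified variables, listed in order of quantification. The number of variables and the use of negation are unrestricted. If counting quantifiers are allowed, we can write sentences such as the following.

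> Every supplier ships some assembly to at least three factories:
> $$\forall x_1(\mathrm{supplier}(x_1)\to\exists x_2(\mathrm{assembly}(x_2)\wedge\exists_{\ge3}x_3(\mathrm{factory}(x_3)\wedge\mathrm{ships}(x_1,x_2,x_3)))).$$
> All but at most two parts of an assembly are components of it:
> $$\forall x_1(\mathrm{assembly}(x_1)\to\exists_{\le2}x_2(\mathrm{hasPart}(x_1,x_2)\wedge\neg\mathrm{hasComponent}(x_1,x_2))).$$

The two relations in the second example are meant to be transitive, with one included in the other. Transitivity is not a fluted condition, so it has to be imposed semantically.

The fragment goes back to Quine [18], and its present definition to Purdy [17]. Its satisfiability problem is decidable but non-elementary [13], and remains decidable with counting quantifiers [12]. Pratt-Hartmann and Tendera [14] showed that, without equality or counting, one transitive relation preserves the finite model property, while three cause undecidability. With equality, two already cause undecidability. They later extended decidability for one transitive relation to equality [15] and, separately, to counting [16].

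Elsewhere, counting and transitivity are hard to combine. Two-variable logic is decidable with counting [8], and also with one transitive relation [11]. With both it is undecidable: Kazakov, Sattler and Zolin [10] proved this for a description logic with a single transitive role and its inverse. They also gave conditions on role inclusions under which the inverse-free logic is decidable. Complexity bounds and results on query entailment followed [7, 9]. These decidable logics count the successors of an element along a transitive relation, but they cannot count along the complement of such a relation, or along the difference of two. Nesting has been used to obtain decidability for *equivalence* relations; see [6].

Counting along a difference appears dangerous. On $\mathbb N\times\mathbb N$, let $T_2$ be the componentwise order, and let $T_1$ consist of the pairs in $T_2$ whose coordinate sums differ by at least 3. Colour the points by their coordinates modulo 3. Both relations are transitive. Yet every point has exactly one $(T_2\setminus T_1)$-successor with the colour of its right neighbour, and likewise for its upper and diagonal neighbours. Statements of this form are the usual means of forcing a grid.

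We show that no sentence can exploit this. For every $k$, satisfiability is decidable for the fluted fragment with equality, counting and transitive relations $T_1\subseteq\dots\subseteq T_k$. More generally, it is decidable whether such a sentence entails a union of conjunctive queries with inequalities over the $T_i$ and the unary predicates (Theorem 8). The queries need not be fluted, so one may also require, for example, that the $T_i$ be antisymmetric. In Section 4 we observe that the nesting condition cannot be replaced by any non-linear hierarchy of inclusions. We also show that satisfiability stays decidable for several chains occurring in conjuncts that share no predicate of arity two or more, other than equality.

The main step is to obtain a model whose transitive relations are definable from a graph of finite treewidth. Decidability then follows by a standard argument (see [5]). Tree-like models are usually obtained by unravelling, as in [7]. Here, however, a second copy of an element may violate a bound on $T_2\setminus T_1$. Our construction therefore copies nothing. It deletes an unwanted witness and shifts its role along an infinite sequence of similar elements, found in a saturated model.

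## 2 Preliminaries

Signatures are finite and relational, and may contain proposition letters. Equality is treated syntactically as a binary predicate. "Countable" includes "finite".

For $\ell\ge0$, a *fluted $\ell$-atom* is an atom whose argument list is a possibly empty suffix of $x_1,\dots,x_\ell$. The sets $\mathcal{FLC}^{[\ell]}$ are the least sets such that $\mathcal{FLC}^{[\ell]}$ contains the fluted $\ell$-atoms, is closed under Boolean combinations, and contains $\exists_{\ge C}x_{\ell+1}\,\varphi$ for all $C\ge1$ and $\varphi\in\mathcal{FLC}^{[\ell+1]}$. Other quantifiers are abbreviations. The *sentences* of $\mathcal{FLC}$ are the members of $\mathcal{FLC}^{[0]}$.

We write $\mathcal{FLC}k\mathrm N$ for this logic with distinguished binary predicates $T_1,\dots,T_k$, which must denote transitive relations with $T_1\subseteq\dots\subseteq T_k$. Predicates other than these and equality are *ordinary*. A *transitive query* is a sentence $\exists\bar y\,\theta$, where $\theta$ is built with $\wedge$ and $\vee$ from atoms $T_i(y,y')$, unary literals, equalities and inequalities. Its variables may occur in any order.

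We use the following consequence of Rabin's theorem [19]; see Courcelle [2].

**Fact A.** *Given a number $t$ and a monadic second-order (MSO) sentence, which may use the predicate "the set $X$ is finite", it is decidable whether the sentence has a countable model of treewidth at most $t$.*

Every structure has an $\aleph_1$-*saturated* elementary extension [1]. In such a structure, every finitely satisfiable countable set of formulas in one free variable, with parameters, is satisfiable. For a countable set $D$ of elements, call a set *$D$-closed* if it is an intersection of sets definable with parameters from $D$. Call it *closed* if it is $D$-closed for some countable $D$. Intersections and finite unions of $D$-closed sets are $D$-closed. Saturation also gives the following.

**Fact B.** *In an $\aleph_1$-saturated structure, if $X$ is $D$-closed and $\theta(x,z)$ has no parameters, then $\{x:\theta(x,z)\text{ for some }z\in X\}$ is $D$-closed.*

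## 3 The decidability of fluted logic with nested transitive relations

For $n\ge1$, call a sentence *$n$-local* if it has the form $\forall x_1\cdots\forall x_n\,\chi$, where $\chi$ is a Boolean combination of fluted $n$-atoms and formulas $\exists_{\ge C}x_{n+1}\psi$, each $\psi$ being a Boolean combination of fluted $(n+1)$-atoms. A *basic* sentence is a 1-local sentence with no ordinary binary predicate.

Sections 3.1–3.4 deal with basic sentences. We define *plans*, show that a complete plan of finite width yields a tree-like model, and prove that such plans exist. Section 3.5 reduces the whole logic to the basic case.

### 3.1 Basic sentences

Fix a basic sentence $\varphi$, a number $M\ge1$ bounding its subscripts, and an $\aleph_1$-saturated model $\mathfrak A$ of $\varphi$, with domain $A$. The *colour* of $x\in A$ records the unary predicates true of $x$ and the indices $i$ for which $T_i(x,x)$ holds. Put $h=k+1$.

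A *distance* on a set is a binary function $e$ with values in $\{0,\dots,h\}$, which vanishes exactly on the diagonal and satisfies
$$e(x,z)\le\max(e(x,y),e(y,z)).\tag{1}$$
It need not be symmetric. For distinct $x,y\in A$, let $d(x,y)$ be the least $i$ such that $T_i(x,y)$ holds, or $h$ if there is none. With $d(x,x)=0$, this is a distance. Write $U_m(x)=\{y:d(x,y)\le m\}$.

The *census* of $x$ consists of the numbers
$$n_\ell(x,b)=\min\bigl(M,\ |\{y:d(x,y)=\ell,\ y\text{ has colour }b\}|\bigr)$$
for $1\le\ell\le h$ and all colours $b$. A *thinning* of $\mathfrak A$ is a pair $(B,e)$, where $B\subseteq A$ is non-empty and countable, $e$ is a distance on $B$ with $e\ge d$, and every $x\in B$ has the same census in $(B,e)$ as in $(A,d)$.

A thinning determines a structure $\mathfrak B$. Keep the colours and the proposition letters, and for $x\ne y$ let $T_i(x,y)$ hold when $e(x,y)\le i$. These relations are nested. They are transitive by (1), together with the observation that $e(x,y),e(y,x)\le i$ and $x\neq y$ imply $\mathfrak A\models T_i(x,x)$. Since colours and censuses are preserved, $\mathfrak B\models\varphi$. Since $T_i^{\mathfrak B}\subseteq T_i^{\mathfrak A}$, every transitive query false in $\mathfrak A$ is false in $\mathfrak B$.

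A *witness graph* for $(B,e)$ has vertex set $B$, labelled by colours and censuses, and edge relations $G_1,\dots,G_h$. The pairs in $G_\ell$ must have $e$-distance $\ell$, and each $x$ must have exactly $n_\ell(x,b)$ $G_\ell$-successors of colour $b$.

**Lemma 1.** *There are MSO formulas, computable from $M$ and the signature, which define in any witness graph of a thinning $(B,e)$ a distance $e^*$ such that $(B,e^*)$ is a thinning.*

*Proof.* Let $V_h=B\times B$. For $m=h,\dots,1$, let $V_{m-1}$ be the reflexive-transitive closure of
$$G_1\cup\dots\cup G_{m-1}\cup\{(x,y)\in V_m\setminus G_m:\ n_m(x,b)<M\text{ for the colour }b\text{ of }y\}.$$
These relations are MSO-definable, and $V_{m-1}\subseteq V_m$. If $n_m(x,b)<M$, then every element of colour $b$ at $e$-distance $m$ from $x$ is a $G_m$-successor of $x$. By downward induction, all pairs in $V_m$ therefore have $e$-distance at most $m$.

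Thus $e^*(x,y)=\min\{m:(x,y)\in V_m\}$ is a distance with $e^*\ge e$, and pairs in $G_m$ have $e^*$-distance exactly $m$. When $n_m(x,b)<M$, the definition of $V_{m-1}$ leaves no other element of colour $b$ at $e^*$-distance $m$ from $x$. So censuses are preserved. ∎

Our goal is a thinning with a witness graph of finite treewidth.

### 3.2 Blocks and rays

For $1\le m\le h+1$, an *$m$-block*, or block of *level* $m$, is a class of the equivalence relation "$d(x,y)<m$ and $d(y,x)<m$". The 1-blocks are the singletons. Blocks of different levels are regarded as different objects, even if they have the same elements. A block $Y$ lies *inside* $Z$ if $Y\subseteq Z$ and $Y$ has strictly lower level. If the levels differ by one, $Z$ is the *parent* of $Y$.

If $Z$ is an $m$-block and $\ell\ge m$, the truth of $d(x,z)<\ell$, or of $d(x,z)=\ell$, does not depend on $z\in Z$. The same holds for $d(z,x)$. In such statements we write $Z$ in place of $z$.

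Put $N=M+h$. For a union $S$ of $m$-blocks and $i\le m$, let $\nu_{i,b}(S)$ be the number of $i$-blocks in $S$ in which the colour $b$ occurs. The *profile* of $S$ is the list of the numbers $\min(N,\nu_{i,b}(S))$ for $i\le m$ and all $b$. A *sample* of $S$ is a set of $m$-blocks in $S$ whose union has the same profile. Taking at most $N$ blocks for each pair $(i,b)$, we can choose samples of uniformly bounded size, and we always do so.

For every $(m+1)$-block $P$ with $m\ge1$, fix a sample $\mathrm{Ch}(P)$ consisting of $m$-blocks. For every $x$ and $1\le\ell\le h$, fix a sample $W_\ell(x)$ of $\{y:d(x,y)=\ell\}$ consisting of $\ell$-blocks. Let $\mathrm{Req}(x)$ be the union of the sets $W_\ell(x)$ and of all $\mathrm{Ch}(P)$ such that $P$ contains $x$ or has a member of some $W_\ell(x)$ inside it. The sets $\mathrm{Req}(x)$ have uniformly bounded size and satisfy:

- **(R1)** every $m$-block in $\mathrm{Req}(x)$ is included in $U_m(x)$;
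- **(R2)** if $P$ has level at least 2, and contains $x$ or has a member of $\mathrm{Req}(x)$ inside it, then $\mathrm{Ch}(P)\subseteq\mathrm{Req}(x)$.

A *step* of level $m\le h$ is a pair $(P,P')$ of distinct $m$-blocks of the same profile, with $d(P,P')\le m$, such that:

- **(S)** whenever $d(P',u)<m\le d(u,P)$, at least $N$ $m$-blocks $Q$ of this profile satisfy $d(u,Q)=d(u,P)$.

A *ray* of level $m$ is an infinite sequence $Z_0,Z_1,\dots$ of distinct $m$-blocks in which consecutive terms form steps. We call $Z_0$ its *source* and the other terms its *stations*.

Steps are easy to find. For an $m$-block $Z$ and $m\le\beta\le h$, let $\rho_\beta(Z)$ be the number, capped at $N$, of $m$-blocks $Q$ with the profile of $Z$ such that $d(Q,Z)\le d(Z,Q)=\beta$. The *kind* of $Z$ is its profile together with the numbers $\rho_\beta(Z)$. There are finitely many kinds, and "the $m$-block of $z$ has kind $\kappa$" is first-order definable.

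**Lemma 2.** *Let $P$ be an $m$-block, $m\le h$. For all but finitely many $m$-blocks $P'$ of the same kind with $d(P,P')\le m$, the pair $(P,P')$ is a step.*

*Proof.* Let $P'\ne P$ and $\beta=\max(m,d(P',P))$. We first show that $\rho_\beta(P')=N$, with finitely many exceptions.

Suppose $\beta>m$. By (1), each block counted in $\rho_\beta(P)$ is counted in $\rho_\beta(P')$. The block $P$ itself is counted only in the latter. As the capped numbers agree, both equal $N$.

Suppose $\beta=m$. Then $P'$ has the same parent as $P$. Any two distinct $m$-blocks with this parent are at distance $m$ in at least one direction. So among any $2N+1$ of them with the profile of $P$, one has $\rho_m=N$. This leaves at most $2N$ exceptions.

Now let $Q$ be counted in $\rho_\beta(P')$, and suppose $d(P',u)<m\le d(u,P)=\ell$. Then $\beta\le\ell$, and all distances among $P,P',Q$ are at most $\beta$. Hence $d(u,Q)\le\ell$. If $\ell>\beta$, equality follows from $d(u,P)=\ell$. If $\ell=\beta$, it follows from $d(P',Q)=\beta>d(P',u)$. This proves (S). ∎

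### 3.3 From plans to models

A *plan* consists of a countable set $B\subseteq A$ of *selected* elements and a countable set of rays, such that:

- **(P1)** every station contains a selected element, and is a station of only one ray;
- **(P2)** if a block $Y$ lies inside a station $Z$, then every selected $u$ with $Y\in\mathrm{Req}(u)$ belongs to $Z$; and if $Y$ is itself a station, then the preceding term of its ray lies inside $Z$.

A block is *required* if it belongs to $\mathrm{Req}(u)$ for some selected $u$. It is *served* if it contains a selected element or is a source. The plan is *complete* if $B\ne\emptyset$ and every required block is served.

The *footprint* of a plan is the least set of blocks that is closed under parents and contains the 1-blocks of selected elements, the required blocks and the terms of the rays. It is countable. We turn it into a graph by joining each block to its parent, each selected $\{u\}$ to the members of $\mathrm{Req}(u)$, and consecutive terms of rays. The *width* of the plan is the treewidth of this graph.

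**Lemma 3.** *If a complete plan of finite width has selected set $B$, then some thinning $(B,e)$ has a witness graph of finite treewidth.*

*Proof.* Call a required block *vacant* if it contains no selected element and has no required block inside it. Every vacant block is a source. Choose one ray starting at each, and call these rays *active*.

*Shifting.* We define sets $A=A_h\supseteq\dots\supseteq A_0\supseteq B$ with distances $d=d_h,\dots,d_0$. The set $A_{m-1}$ results from $A_m$ by deleting the vacant $m$-blocks. We maintain the invariant
$$d_m(u,w)\ge d(u,w),\text{ with equality unless some station of level}>m\text{ contains }w\text{ but not }u.\tag{2}$$
By (2), the $m$-blocks included in $A_m$ are also the $m$-blocks of $(A_m,d_m)$. Required $m$-blocks and stations of level $m$ are included in $A_m$, since they do not lie inside vacant blocks. By (2) and (P2), each active ray $Z_0,Z_1,\dots$ of level $m$ satisfies $d_m(Z_n,Z_{n+1})\le m$.

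Say that a station $Z_n$ of such a ray is *shifted for* $u\in A_{m-1}$ if $u\notin Z_n$ and $d_m(u,Z_i)\ge m$ for all $i<n$. In that case, for $w\in Z_n$,
$$d_m(u,Z_0)\ge\dots\ge d_m(u,Z_{n-1})\ge d_m(u,w).$$
Put $d_{m-1}(u,w)=d_m(u,Z_{n-1})$ if $w$ belongs to a station $Z_n$ shifted for $u$, and $d_{m-1}(u,w)=d_m(u,w)$ otherwise. This is well defined by (P1). It does not decrease distances, and it preserves (2).

To verify (1), we need only consider $w\in Z_n$ with $Z_n$ shifted for $u$. Let $g=d_{m-1}(u,w)$, and suppose $d_{m-1}(u,v)<g$. Then $v\notin Z_n$ and $d_m(u,v)<g$. Hence $d_m(v,Z_i)\ge g$ for all $i<n$. So $Z_n$ is shifted for $v$, and $d_{m-1}(v,w)\ge g$, as required.

Let $e$ be the restriction of $d_0$ to $B$. Fix $u\in B$ and $1\le\ell\le h$.

*Census entries do not increase.* Consider the passage from $d_m$ to $d_{m-1}$. If $\ell<m$, the set of elements at distance $\ell$ from $u$ can only shrink. If $\ell\ge m$, the old and new sets are unions of $m$-blocks. Send each block of the new set to its predecessor if it is shifted for $u$, and to itself otherwise. The image belongs to the old set and has the same profile. The map is injective, because the predecessor of a shifted station is either shifted or deleted. So no colour count, capped at $M$, increases.

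*Census entries do not decrease.* Let $S=\{w\in A:d(u,w)=\ell\}$. For $m=\ell,\dots,1$ we construct a finite set $\mathcal W_m$ of required $m$-blocks, all at $d_m$-distance $\ell$ from $u$, such that
$$\nu_{i,b}\Bigl(\bigcup\mathcal W_m\Bigr)\ge\min(M+m,\ \nu_{i,b}(S))\qquad\text{for all }i\le m\text{ and all }b.\tag{3}$$
By (2) and (P2), we may start with $\mathcal W_\ell=W_\ell(u)$.

Given $\mathcal W_m$, form $\mathcal W'_m$ as follows. Keep every member that is neither vacant nor shifted for $u$. Any other member is a term $Z_n$ of an active ray with $d_m(u,Z_i)\ge m$ for all $i\le n$. Discard it if $u\in Z_{n+1}$. Otherwise, replace it by $Z_{n+1}$, which is shifted for $u$.

The resulting blocks are distinct, and lie at $d_{m-1}$-distance $\ell$ from $u$. Each contains a selected element or has a required block inside it. If $m>1$, let $\mathcal W_{m-1}$ be the union of the sets $\mathrm{Ch}(Z)$ for $Z\in\mathcal W'_m$. Its members are required, by (R2).

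Replacement and sampling preserve profiles, so only discarding can affect (3). By (P1), at most one block $Z_n$ is discarded from $\mathcal W_m$. Suppose the colour $b$ occurs in it. The block $Z_{n+1}$, which contains $u$, is reached from a member of $W_\ell(u)$ by descending to samples and taking at most one step at each level. Let $(P,P')$ be the first step on this path, and $m'\ge m$ its level. Then $P\subseteq S$, and $b$ occurs in $P$. All later steps have level below $m'$, so $d(P',u)<m'\le\ell$.

By (S), the colour $b$ occurs in at least $N$ of the $m'$-blocks of $S$, whence $\nu_{m,b}(S)\ge N$. By (3), it occurs in at least $M+m$ members of $\mathcal W_m$, and hence in at least $M+m-1$ members of $\mathcal W'_m$. In all cases, therefore, $\mathcal W'_m$ satisfies (3) with $M+m-1$ in place of $M+m$. This completes the construction.

At the end, $\mathcal W'_1$ consists of singletons of selected elements at $e$-distance $\ell$ from $u$, and at least $n_\ell(u,b)$ of them have colour $b$. Thus $(B,e)$ is a thinning. Choose the $G_\ell$-successors of $u$ among these elements.

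*Treewidth.* Within the footprint, draw arcs from each selected $\{u\}$ to the members of $\mathrm{Req}(u)$, from each block $P$ to the members of $\mathrm{Ch}(P)$, and along the active rays. These arcs are edges of the plan's graph, and out-degrees are bounded. Each edge of the witness graph corresponds to a directed path of length at most $2h$.

Take a tree decomposition of the plan's graph of finite width. Add to each bag all blocks reachable from its members by at most $2h$ arcs. The bags still have bounded size. We still have a tree decomposition, because the blocks that reach a given block in this way form a connected set. Restricting the bags to selected singletons gives a tree decomposition of the witness graph. ∎

### 3.4 The existence of plans

We assemble plans from pieces that overlap only in a fixed finite set.

**Lemma 4.** *Let $L$ be a finite set of blocks, and $R_0,R_1,\dots$ a finite or infinite sequence of plans of width at most $t$. Suppose that none has a station in $L$, and that any two of their footprints meet only within $L$. Then their union is a plan of width at most $t+|L|$, and each station belongs to just one of the footprints.*

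*Proof.* The last assertion is immediate. Footprints are closed under parents, so a block inside a station of $R_s$ occurs in no other footprint. Hence (P1) and (P2) are inherited. Deleting $L$ makes the graphs disjoint, which gives the bound on the width. ∎

A set of plans is *flexible*, with *support* $(L,t)$, if $L$ is a finite set of blocks, $t\in\mathbb N$, and for every countable set $F$ of blocks it contains a plan that

- has width at most $t$,
- has no station in $F$, and
- has a footprint meeting $F$ only within $L$.

We say that such a plan *avoids* $F$.

We always apply Lemma 4 in the same way. Given $L$ and $F$, we choose $R_s$ to avoid the countable set $F_s$ consisting of $F$, $L$ and the footprints of $R_0,\dots,R_{s-1}$. If the widths are bounded and each footprint meets its $F_s$ only within $L$, then the lemma applies and the union avoids $F$.

To secure (P2), we need to control where the selected elements lie. Write $x\preceq_m u$ if $d(x,u)\le m$ or $d(x,u)<d(u,x)$. Then:
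$$\text{if }d(x,y)\le m\text{ and }y\preceq_m u,\text{ then }x\preceq_m u;\quad\text{if also }d(y,x)>m,\text{ then }x\preceq_0u.\tag{4}$$
Indeed, if $d(y,u)>m$, then $d(x,u)\le d(y,u)<d(u,y)\le\max(d(u,x),m)$, so $d(x,u)<d(u,x)$. If $d(y,u)\le m$, then $d(x,u)\le m$, and $d(y,x)>m$ forces $d(u,x)>m$.

Let $E$ be a set of blocks, which we think of as requirements that may be postponed. A plan is *$(E,m)$-based at $x$* if:

- **(B1)** $x\preceq_m u$ for every selected $u$;
- **(B2)** every required but unserved block belongs to $E$ and is included in $U_\ell(x)$, where $\ell$ is its level;
- **(B3)** every source is required or belongs to $\mathrm{Req}(x)$.

Call $x$ *$(E,m)$-soluble* if the plans that select $x$ and are $(E,m)$-based at $x$ form a flexible set. Call a block $Y\in\mathrm{Req}(x)$ *$E$-settled for $x$* if the plans that serve $Y$ and are $(E,0)$-based at $x$ form a flexible set.

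**Lemma 5.** *Let $0\le j\le h$. Let $X$ be a closed union of $(j+1)$-blocks, and $E$ a set of blocks of levels greater than $j$. Suppose that, for all $x\in X$ and $Y\in\mathrm{Req}(x)$, one of the following holds:*

*(a) $Y$ has level at most $j$ and $Y\subseteq X$; (b) $Y\in E$; (c) $Y$ is $E$-settled for $x$.*

*Then every element of $X$ is $(E,j)$-soluble.*

*Proof.* We use induction on $j$. For $j=0$, alternative (a) cannot occur. Take the plan that selects only $x$ and has no rays, together with one plan for each block falling under (c). Combine them by Lemma 4, letting $L$ consist of the footprint of the first plan and the blocks in the supports of the others. The union is $(E,0)$-based at $x$, using (R1) for the blocks falling under (b).

Let $j\ge1$. Below, "soluble" means $(E,j)$-soluble. Suppose that $X$ is $D$-closed and contains an insoluble element. Call $X'\subseteq X$ *initial* if $x\in X$, $y\in X'$ and $d(x,y)\le j$ imply $x\in X'$. Let $X'$ be the intersection of all $D$-closed initial subsets containing every insoluble element of $X$. It is itself such a subset, and it is a union of $(j+1)$-blocks.

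The hypotheses of the lemma hold for $X'$. To see this, let $x\in X'$, and let $Y\in\mathrm{Req}(x)$ satisfy (a) for $X$ but not for $X'$. Any $y\in Y$ lies outside $X'$. So $y$ is soluble, and $d(x,y)\le j<d(y,x)$. By (4), the plans for $y$ show that $Y$ is $E$-settled for $x$. Replacing $X$ by $X'$, we may assume:

> (†) $X$ is non-empty, and no proper $D$-closed initial subset of $X$ contains all its insoluble elements.

Let $E'$ be $E$ together with all $j$-blocks included in $X$. By the inductive hypothesis, every $z\in X$ is $(E',j-1)$-soluble. Call the corresponding plans *pieces for $z$*, and fix a support $(L(z),t(z))$ for them.

Write $X_y=X\cap U_j(y)$. From now on, kinds are kinds of $j$-blocks. Call $y\in X$ *stable* if, for each kind $\kappa$ possessed by infinitely many $j$-blocks in $X_y$, there are a finite set $K$ of blocks and a number $t$ such that:

> (∗) for every $y'\in X_y$ and every countable set $F$ of blocks, there is $z\in X_{y'}$ whose $j$-block has kind $\kappa$ and is not in $F$, with $t(z)\le t$ and $L(z)\cap F\subseteq K$.

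**Claim 1.** *For every $y_0\in X$, the set $X_{y_0}$ contains a stable element.*

The condition for a single kind passes from $y$ to all elements of $X_y$. We may therefore treat the kinds one at a time. Suppose the condition for $\kappa$ fails throughout $X_{y_0}$. Then, for each $y\in X_{y_0}$, the set $X_y$ contains infinitely many blocks of kind $\kappa$, and each pair $(K,t)$ is *refuted* by some counterexample $(y',F)$ to (∗). A refutation remains one when $F$ is enlarged.

A countable set has only countably many finite subsets. By dovetailing, we can thus construct elements $y_{n+1}\in X_{y_n}$ and increasing countable sets $F^n$, with union $F$, such that every pair $(K,t)$ with $K\subseteq F$ finite is refuted by some $(y_n,F^n)$.

By saturation, there is $z\in\bigcap_nX_{y_n}$ whose $j$-block has kind $\kappa$ and is not in $F$. This element shows that no $(y_n,F^n)$ refutes $(L(z)\cap F,\,t(z))$. The contradiction proves Claim 1.

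**Claim 2.** *Every stable element $y$ is soluble. Moreover, suppose $Z_0$ is a $j$-block with $d(Z_0,y)\le j$, whose kind occurs infinitely often in $X_y$. Then there is a flexible set of plans that serve $Z_0$ and are $(E,j)$-based at $y$, except that (B3) may fail for $Z_0$.*

We prove the second assertion; for the first, omit $Z_0$ throughout. Take one pair $(K,t)$ satisfying (∗) for all kinds occurring infinitely often in $X_y$. Let the finite set $I$ consist of $y$ and one element from each $j$-block of $X_y$ of any other kind. Let $L$ consist of the members of $K$, the members of $L(z)$ for $z\in I$, and the blocks including $Z_0$.

Given $F$, we choose pieces $R_0,R_1,\dots$, with $F_s$ defined as after Lemma 4. First choose a piece for each $z\in I$, each avoiding the current $F_s$. Then, dovetailing the tasks, grow a *new ray* from $Z_0$, and one from every other $j$-block that is required but unserved in some chosen piece and whose kind occurs infinitely often in $X_y$. By (B2), the latter blocks are included in $X_y$.

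To extend a ray with last term $P$, apply (∗) to the kind of $P$. Take $y'\in P$, or $y'=y$ if $P=Z_0$. For the countable set, take $F_s$ together with the finitely many exceptions of Lemma 2. We obtain $z\in X_y$, with $j$-block $Z\notin F_s$, such that $(P,Z)$ is a step. Make $Z$ the next station. All earlier terms of the ray belong to $F_s$, so $Z$ differs from them.

Now let $R_s$ be a piece for $z$ that avoids $F_s$ together with all blocks containing $z$. Its footprint meets $F_s$ only within $L(z)\cap F_s\subseteq K$, and none of its stations contains $z$.

By Lemma 4, the union of the pieces is a plan. We check that it remains one when the new rays are added. Let $Z$, $z$ and $R_s$ be as above. Since $Z\notin F_s$, the block $Z$ belongs to the footprint of $R_s$ only. It is not a station of $R_s$, so (P1) holds. Nor does $Z$ lie inside a station of any piece, since that would be a station of $R_s$ containing $z$. So (P2) continues to hold for the stations of the pieces.

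It remains to check (P2) for $Z$. Blocks inside $Z$ occur only in the footprint of $R_s$. If $u$ is selected in $R_s$, then $z\preceq_{j-1}u$ by (B1), and therefore
$$d(u,z)<j\quad\text{implies}\quad u\in Z.\tag{5}$$
Together with (R1), this gives the first half of (P2). For the second half, let $(Y',Y)$ be a step of a ray of $R_s$, with $Y$ inside $Z$, and take $v\in Y'$. Then $d(v,z)<j$. By (P1) and (B3), the block $Y'$ contains, or is required by, an element $u$ selected in $R_s$. Thus $d(u,v)<j$. By (5) we get $u\in Z$, and hence $v\in Z$. So $Y'$ lies inside $Z$.

The resulting plan selects $y$ and serves $Z_0$. Every required $j$-block is served by its own piece, by an element of $I$, or by a new ray. Conditions (B1)–(B3) at $y$, with the stated exception, now follow from those for the pieces, using (4).

After $L$ is deleted, the graphs of the pieces are disjoint, and each is joined to earlier ones by at most one new edge. The width is therefore at most $|L|+\max(1,t,\max_{z\in I}t(z))$, independently of $F$. The plan has no station in $F$, and its footprint meets $F$ only within $L$. This proves Claim 2.

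We now contradict (†). Call $y\in X$ *terminal* if $d(z,y)\le j$ for all $z\in X_y$.

*Case 1: $X$ has a terminal element.* If $y$ is terminal, then $X_z=X_y$ for every $z\in X_y$. So $y$ is stable by Claim 1, and soluble by Claim 2. The non-terminal elements form a proper initial subset of $X$, which is $D$-closed by Fact B. This contradicts (†).

*Case 2: $X$ has no terminal element.* Let $V$ be the set of those $x\in X$ for which the number of kinds occurring in $X_x$ is least. Then $X\setminus V$ is a proper initial subset, and it is $D$-closed by Fact B. It suffices to show that each $x_0\in V$ is soluble.

For every $y\in X_{x_0}$, the same kinds occur in $X_y$ as in $X_{x_0}$. Each occurs infinitely often in $X_y$: from any occurrence $z$ we can pass to some $z'\in X_z$ with $d(z',z)>j$, and find another occurrence in $X_{z'}$.

Let $x\in X_{x_0}$, and let $Y\in\mathrm{Req}(x)$ be a $j$-block included in $X$. Choose $y_1\in Y$, then $y_2\in X_{y_1}$ with $d(y_2,y_1)>j$, and then a stable $y\in X_{y_2}$. We have $d(Y,y)\le j$ and $d(x,y)\le j<d(y,x)$. By Claim 2 with $Z_0=Y$, and by (4), the block $Y$ is $E$-settled for $x$.

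The hypotheses of the lemma thus hold for $j-1$, the closed set $X_{x_0}$ and $E$. Hence $x_0$ is $(E,j-1)$-soluble, and so soluble. Again (†) is contradicted. ∎

The last clause of the next lemma is needed only in Section 4.

**Lemma 6.** *The structure $\mathfrak A$ has a thinning $(B,e)$ with a witness graph of finite treewidth, such that every colour occurring infinitely often in $A$ occurs infinitely often in $B$.*

*Proof.* Apply Lemma 5 with $j=h$, $X=A$ and $E=\emptyset$. For every $x$, the complete plans selecting $x$ form a flexible set, say with support $(L(x),t(x))$.

A colour $b$ occurring infinitely often occurs uncountably often, by saturation. By the $\Delta$-system lemma, uncountably many elements $x$ of colour $b$ have the same $t(x)$, and have sets $L(x)$ whose pairwise intersections all equal one finite set $K_b$. For any countable $F$, all but countably many of these elements satisfy $L(x)\cap F\subseteq K_b$.

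Fix any $x_0$, and let $L=L(x_0)\cup\bigcup_bK_b$. By Lemma 4 we can combine a complete plan for $x_0$ with complete plans for infinitely many elements of each such colour. Now apply Lemma 3. ∎

### 3.5 Arbitrary sentences

We eliminate variables one at a time, following the strategy of [12, 14].

**Lemma 7.** *From an $\mathcal{FLC}k\mathrm N$-sentence $\varphi$ one can compute a basic sentence $\varphi'$ with the following property. An interpretation of the $T_i$ and of the predicates of $\varphi$ of arity at most one expands to a model of $\varphi$ if and only if it expands to a model of $\varphi'$.*

*Proof.* Let the variables of $\varphi$ be among $x_1,\dots,x_{n+1}$, with $n\ge1$. Working from the inside out, replace each subformula $\exists_{\ge C}x_{\ell+1}\psi$ by a fresh $\ell$-ary predicate, and add its definition as a conjunct. After raising the variable indices in the definitions and adding vacuous quantifiers, we have an $n$-local sentence $\forall x_1\cdots\forall x_n\,\chi$. Let $C\ge1$ bound its subscripts, and suppose it has $r$ ordinary predicates of arity $n+1$.

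Call the list of truth values of the other fluted $(n+1)$-atoms at a tuple $\bar ay$ its *reduced type*. The values of the $r$ predicates at $\bar ay$ affect $\chi$ only at $\bar a$, and can be chosen independently for different tuples. Choosing them amounts to splitting the elements $y$ of each reduced type into $2^r$ classes. The sizes of these classes matter only up to the cap $C$. If there are at least $2^rC$ elements to split, the attainable vectors of capped sizes are exactly those with some entry $C$.

Hence, whether $\chi$ can be made true at $\bar a$ is computably determined by the fluted $n$-atoms true at $\bar a$ and by the numbers of $y$ of each reduced type, capped at $2^rC$. We obtain an $n$-local sentence without these $r$ predicates, true in exactly those structures that expand to models of the previous one.

If $n=1$, this sentence is basic. If $n\ge2$, none of its subformulas $\exists_{\ge C'}x_{n+1}\psi$ mentions $x_1$. Replace each by an atom $p(x_2,\dots,x_n)$ with $p$ fresh, and add the definition of $p$ with all indices lowered by one. The result uses only $n$ variables, and we repeat the process. ∎

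**Theorem 8.** *Given $k$, an $\mathcal{FLC}k\mathrm N$-sentence $\varphi$ and a transitive query $q$, it is decidable whether $\varphi\wedge\neg q$ has a (possibly infinite) model. In particular, satisfiability and entailment of transitive queries are decidable for $\mathcal{FLC}k\mathrm N$.*

*Proof.* By Lemma 7 we may assume that $\varphi$ is basic. Transitivity and nesting are first-order conditions, so the unsatisfiable instances are recursively enumerable.

For the satisfiable instances, write an MSO sentence about labelled graphs which says that the labels and the formulas of Lemma 1 define a model of $\varphi\wedge\neg q$ with nested transitive relations. Using Fact A, test for $t=1,2,\dots$ whether this sentence has a countable model of treewidth at most $t$. If some test succeeds, $\varphi\wedge\neg q$ is satisfiable. Conversely, if $\varphi\wedge\neg q$ is satisfiable, it has an $\aleph_1$-saturated model, and some test succeeds by Lemmas 6 and 1. ∎

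## 4 Fluted logic with incomparable transitive relations

A *hierarchy* is a finite partial order on distinguished transitive predicates, prescribing inclusions between them. We use the following theorem of [14, Section 4]: satisfiability is undecidable for the two-variable fluted fragment with equality and two transitive relations.

**Corollary 9.** *Satisfiability for the fluted fragment with equality and counting over a hierarchy is decidable if and only if the hierarchy is linearly ordered.*

*Proof.* One direction is Theorem 8. For the other, let $T$ and $T'$ be incomparable. Any two transitive relations can interpret them: make every predicate strictly above either of them universal, and all remaining predicates empty. The theorem just quoted applies. ∎

The restriction on queries in Theorem 8 is also needed. A fluted sentence can make an ordinary binary predicate $\bar r$ the complement of $r$. The negation of $\exists xyz\,(r(x,y)\wedge r(y,z)\wedge\bar r(x,z))$ then makes $r$ transitive, so a union of two such queries gives undecidability.

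On the other hand, incomparable transitive relations do no harm if they interact only through unary predicates. The argument is a familiar combination technique (cf. [20]), made applicable by Lemma 6.

**Corollary 10.** *Let $\varphi_0$ be a sentence of two-variable logic with counting. Let $\varphi_1,\dots,\varphi_r$ be $\mathcal{FLC}$-sentences, each with its own chain of nested transitive relations. Suppose that no predicate of arity at least two, other than equality, occurs in more than one of $\varphi_0,\dots,\varphi_r$. Then it is decidable whether $\varphi_0\wedge\dots\wedge\varphi_r$ is satisfiable.*

*Proof.* Again it suffices to enumerate the satisfiable instances. Consider assignments of a truth value to each proposition letter, and of a cardinality in $\mathbb N\cup\{\aleph_0\}$ to each 1-type over the unary predicates. Countable models conforming to the same assignment can be superimposed. So the conjunction is satisfiable if and only if, for some assignment, every $\varphi_i$ has a conforming model.

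For a fixed assignment this condition is semi-decidable. The truth values and finite cardinalities can be added to each $\varphi_i$ as conjuncts. For $\varphi_0$, infinite cardinalities are expressed using fresh non-surjective injections, and satisfiability is decidable [8]. For $i\ge1$, use the search from the proof of Theorem 8, demanding in addition that the appropriate 1-types be infinite. Fact A allows this, and by Lemma 6 the search succeeds whenever a conforming model exists. ∎

## 5 Conclusions

The fluted fragment remains decidable when equality, counting and an arbitrarily long chain of transitive relations are added together. No restriction is needed on the Boolean combinations of these relations along which one counts.

Two questions are left open. The first is complexity: the problem is non-elementary by [13], but our use of saturation yields no explicit upper bound. The second is finite satisfiability. The logic lacks the finite model property already for $k=1$ [15], and shifting along a ray works precisely because the ray has no last term. Finite models will therefore require a further idea. The methods developed for finite query entailment with counting on transitive roles [7], and the earlier work [3, 4] on which they build, are a possible starting point.

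## References

1. C. C. Chang and H. J. Keisler. *Model Theory*, third edition. North-Holland, 1990.
2. B. Courcelle. The monadic second-order logic of graphs, II: infinite graphs of bounded width. *Mathematical Systems Theory* 21, 1989.
3. V. Gutiérrez-Basulto, Y. Ibáñez-García and J. C. Jung. Number restrictions on transitive roles in description logics with nominals. AAAI 2017.
4. V. Gutiérrez-Basulto, Y. Ibáñez-García and J. C. Jung. Answering regular path queries over $\mathcal{SQ}$ ontologies. AAAI 2018.
5. T. Feller, T. S. Lyon, P. Ostropolski-Nalewaja and S. Rudolph. Decidability of querying first-order theories via countermodels of finite width. *Logical Methods in Computer Science*, 2025.
6. O. Fiuk. The guarded fragment with nested equivalences. arXiv:2605.15072, 2026.
7. T. Gogacz, V. Gutiérrez-Basulto, Y. Ibáñez-García, J. C. Jung and F. Murlak. On finite and unrestricted query entailment beyond $\mathcal{SQ}$ with number restrictions on transitive roles. IJCAI 2019; arXiv:2010.11503.
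8. E. Grädel, M. Otto and E. Rosen. Two-variable logic with counting is decidable. LICS 1997. Independently: L. Pacholski, W. Szwast and L. Tendera. Complexity of two-variable logic with counting. LICS 1997.
9. Y. Kazakov and I. Pratt-Hartmann. A note on the complexity of the satisfiability problem for graded modal logics. LICS 2009; arXiv:0905.3108.
10. Y. Kazakov, U. Sattler and E. Zolin. How many legs do I have? Non-simple roles in number restrictions revisited. LPAR 2007.
11. J. Michaliszyn. Satisfiability in two-variable logic with transitivity and transitive closure. arXiv:2612.26503, 2026.
12. I. Pratt-Hartmann. Fluted logic with counting. ICALP 2021.
13. I. Pratt-Hartmann, W. Szwast and L. Tendera. The fluted fragment revisited. *Journal of Symbolic Logic* 84, 2019.
14. I. Pratt-Hartmann and L. Tendera. The fluted fragment with transitivity. MFCS 2019; arXiv:1906.09131.
15. I. Pratt-Hartmann and L. Tendera. The fluted fragment with transitive relations. *Annals of Pure and Applied Logic* 173, 2022; arXiv:2006.11169.
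16. I. Pratt-Hartmann and L. Tendera. Adding transitivity and counting to the fluted fragment. CSL 2023.
17. W. C. Purdy. Fluted formulas and the limits of decidability. *Journal of Symbolic Logic* 61, 1996.
18. W. V. Quine. On the limits of decision. *Proceedings of the 14th International Congress of Philosophy*, vol. III, 1969.
19. M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Transactions of the American Mathematical Society* 141, 1969.
20. T. Wies, R. Piskac and V. Kuncak. Combining theories with shared set operations. FroCoS 2009.
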